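# Distribution-Free Robustness of Conformal Prediction to Symmetric Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction calibrated on noisy labels tends to cover the clean label. Existing guarantees at the nominal level assume a known noise model or well-behaved data and predictions. Without such assumptions, even Gaussian noise can double the error rate. We prove that robustness always holds on average over the nominal level. For every data distribution, regression model, sample size and independent symmetric noise, the clean miscoverage $m(a)$ at level $a$ satisfies $\int_0^t m(a)\,da\le t^2/2$. Drawing the level uniformly from $[0,2\alpha]$ therefore gives clean coverage at least $1-\alpha$, with no further knowledge of the noise and no increase in the average nominal coverage. We show that these inequalities describe the worst case completely, that the randomization is unavoidable, and that no other corruption of the label has this property. The argument extends to multivariate and discrete labels, non-convex losses and adversarial data streams. Finally, symmetric noise leaves the error bound $2\alpha$ of cross-validation with large folds essentially unchanged, raises the optimal constant of the jackknife+ from 2 to 4, and can make leave-one-out cross-conformal prediction fail half of the time.

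## 1 Introduction

A label is usually a measurement, such as a sensor reading, an assay or an average of human ratings. The quantity we want to predict is the one being measured, and it may never be observed. Conformal prediction (Vovk et al., 2005) turns any model into sets that cover the next measurement. It is much less clear whether these sets cover the truth.

Einbinder et al. (2024) found experimentally that they usually do. They proved this whenever the noisy scores stochastically dominate the clean ones. For regression with symmetric noise, they obtained validity when $Y\mid X$ is symmetric and unimodal and the interval always contains the conditional median, or under a related shape condition. These are assumptions about the unobserved clean distribution and the quality of the model, which conformal prediction is meant to avoid. To our knowledge, the best guarantee without them is coverage $1-2\alpha$ at nominal level $1-\alpha$ (Medarametla and Candès, 2021; Guille-Escuret and Ndiaye, 2024).

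In this paper we find a robustness law that needs neither assumption. Independent symmetric noise can move errors from one nominal level to another, but it cannot increase their total over any range $[0,t]$ of levels (Theorems 1 and 2). A one-line change to the algorithm, drawing the level at random, then recovers the full $1-\alpha$ guarantee in finite samples. The noise may have any shape and size, and need not have a mean. The proof recouples the noise so that the comparisons between clean and noisy scores form a tournament.

The law has matching converses. Every extremal miscoverage curve that it permits arises as a limit under Gaussian noise (Theorem 3). Any calibration rule with the same guarantee must either be more conservative or randomize at least as much (Theorem 4). Among corruptions that act on the label alone, our procedure is universally valid exactly for additive symmetric ones (Proposition 2).

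Einbinder et al. close by asking for a more robust score and for an analysis of cross-conformal prediction and the jackknife+. The random level supplies the robustness with the usual scores, and Theorem 5 answers the second question for symmetric noise.

## 2 Conformal Prediction Under Label Noise

### 2.1 Problem Setup

Let $W_i=(X_i,Y_i)$, $i=1,\dots,n+1$, be exchangeable clean data points, the last of which is $(X_{\rm test},Y_{\rm test})$. For $i\le n$ we observe $X_i$ and $\tilde Y_i=g(X_i,Y_i,U_i)$. The corruption function $g$ is unknown, and the seeds $U_i$ are i.i.d. and independent of the clean data.

A real-valued score $s(x,y)$ is fitted on separate, possibly noisy, data and is treated as fixed. Write $\tilde s_i=s(X_i,\tilde Y_i)$. For a fixed point $w=(x,y)$, write $\tilde s(w)=s(x,g(x,y,U))$ for its random noisy score.

The conformal p-value and the prediction set at level $a\in[0,1)$ are
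$$
\hat p(x,y)=\frac{1+\#\{i\le n:\tilde s_i\ge s(x,y)\}}{n+1},\qquad \widehat{\mathcal C}_a(x)=\{y:\hat p(x,y)>a\}.
$$
This is the usual set, which thresholds the score at the $\lceil (n+1)(1-a)\rceil$-th smallest noisy score. Abbreviate $\hat p=\hat p(X_{\rm test},Y_{\rm test})$. Our object of study is the *clean miscoverage curve*
$$
m(a)=\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_a(X_{\rm test})\big)=\mathbb P(\hat p\le a).
$$
Throughout, $\alpha\in(0,1/2)$.

**Recipe 1 (Conformal prediction at a random level).** Fix $b\in(0,2\alpha]$.

1. Compute the noisy calibration scores.
2. For each test point, draw an independent level $V\sim{\rm Unif}[\,b-b^2/(2\alpha),\,b\,]$.
3. Output $\widehat{\mathcal C}_V(X_{\rm test})$.

The default is $b=2\alpha$, so that $V\sim{\rm Unif}[0,2\alpha]$. Since $\mathbb EV=\alpha$, the coverage of the *noisy* label then lies in $[1-\alpha,\,1-\alpha+\frac1{n+1}]$ in the absence of ties, as it does for the standard method.

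Levels below $1/(n+1)$ return the whole label space, and they are cheap to exclude. Taking $b=2\alpha(1-\eta)$ gives $V\ge2\alpha\eta(1-\eta)$ and $\mathbb EV=\alpha(1-\eta^2)$.

### 2.2 A Motivating Example

Let $Y=\pm\tau$ with probability $0.095$ each, and $Y=0$ otherwise. Add standard Gaussian noise and use the score $|y|$, which is the residual from the true mean. Take $\tau$ and $n$ large.

The noise pushes half of the outlying calibration labels outward and half inward, so a clean outlier has p-value close to $0.095$. The 90% interval misses all of the outliers, and its clean coverage is 81%.

The whole curve behaves better. We have $m(a)\approx0$ for $a<0.095$ and $m(a)\approx0.19$ for larger $a$. Its average over $[0,0.2]$ is about $0.09975$, just below the target $0.1$. We now show that this compensation always occurs.

### 2.3 Theoretical Analysis

#### 2.3.1 General Analysis

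**Definition 1.** For $\gamma\in(0,1]$, the noise is *$\gamma$-pairwise dispersive* if
$$
\mathbb P\big(\tilde s(w)\ge s(w')\big)+\mathbb P\big(\tilde s(w')\ge s(w)\big)\ge\gamma \tag{1}
$$
for all $w,w'$ in a set that contains the clean data almost surely. When $\gamma=1$ we say *pairwise dispersive*.

The probabilities in (1) are over the noise alone. Unlike stochastic dominance, the condition can therefore be verified without knowing the distribution of the data.

**Theorem 1.** *Suppose the noise is $\gamma$-pairwise dispersive. For every convex non-increasing $\phi:(0,1]\to\mathbb R$ with $\phi(1)=0$,*
$$
\mathbb E\,\phi(\hat p)\le\frac1{\gamma(n+1)}\sum_{k=1}^{n+1}\phi\Big(\frac k{n+1}\Big). \tag{2}
$$
*In particular,*
$$
\int_0^t m(a)\,da\le\frac{t^2}{2\gamma}\qquad\text{for all }t\in[0,1]. \tag{3}
$$

For $\gamma=1$, inequality (3) says that $\hat p$ is a p\*-value in the sense of Wang (2024). Wang showed that such variables can be tested against a random threshold, which is the source of Recipe 1.

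**Corollary 1.** *Under the assumption of Theorem 1, Recipe 1 satisfies*
$$
\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}_V(X_{\rm test})\big)\ge1-\alpha/\gamma .
$$
*If the data are i.i.d. and $\delta\le1/2$, then with probability at least $1-\delta$ the clean miscoverage conditional on the calibration set is at most*
$$
\frac\alpha\gamma\left(1+\frac1b\sqrt{\frac{\log(1/\delta)}{2n}}\right)^2 .
$$

The second statement shows that the randomization averages out over test points for a single calibration set. The proofs are in Appendix A.1.

#### 2.3.2 Regression

**Theorem 2.** *Let $\tilde Y=Y+Z$, where $Z$ is symmetric about zero and independent of $(X,Y)$. Let*
$$
s(x,y)=\max\{\hat f_{\rm lower}(x)-y,\ y-\hat f_{\rm upper}(x)\} \tag{4}
$$
*for arbitrary functions $\hat f_{\rm lower},\hat f_{\rm upper}$. Then the noise is pairwise dispersive. Hence, for every data distribution and every $n$,*
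$$
\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}_V(X_{\rm test})\big)\ge1-\alpha .
$$

*More generally, let the labels lie in $\mathbb R^d$, let $g$ be arbitrary, and let $s(x,\cdot)$ be convex with a subgradient $v(w)$ at $y$. Put*
$$
\zeta_w=\langle v(w),\,g(w,U)-y\rangle,\qquad \kappa=\sup_{w,w',t}\big|\mathbb P(\zeta_w\le t)-\mathbb P(-\zeta_{w'}\le t)\big| .
$$
*If $\kappa<1$, the noise is $(1-\kappa)$-pairwise dispersive.*

The score (4) is the CQR score of Romano et al. (2019), and it includes the absolute residual. Any interval-valued model can be calibrated this way.

We also have $\kappa=0$ in the following settings, in which the noise is additive and $Z$ is independent of the data.

- The noise is $\sigma(X)Z$, with $Z$ symmetric and $\sigma>0$ known, and (4) is divided by $\sigma(x)$.
- $Z$ is spherically symmetric, and $s$ is the signed Euclidean distance to a predicted compact convex set.
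- The coordinates of $Z$ are independent and symmetric, with possibly different laws, and $s=\|y-\hat f(x)\|_1$.
- The coordinates of $Z$ share one symmetric law, with arbitrary dependence, and $s=\|y-\hat f(x)\|_\infty$.

The parameter $\kappa$ measures asymmetry and heterogeneity, and does not depend on the overall size of the noise. Suppose, for example, that we use (4) and the noise is Gaussian, with a standard deviation that varies with $(x,y)$ by a factor of at most two. Then $\kappa<0.162$, and nominal coverage 90% gives clean coverage above 88%.

If the noise merely has conditional median zero, one of the two terms in (1) is at least $1/2$. Recipe 1 with the score (4) then retains the guarantee $1-2\alpha$ of the standard method.

#### 2.3.3 Classification

The same condition covers two standard discrete noise models, again for an arbitrary classifier.

**Proposition 1.** *The following corruptions are pairwise dispersive.*

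1. *Random flip. With probability $\epsilon$ the label is replaced by a uniform draw from $\{1,\dots,K\}$. The score is $1-\max\{\hat\pi_y(x),2/K\}$, where $\hat\pi(x)$ is any probability vector.*
2. *Vector flip. The coordinates of $y\in\{0,1\}^K$ are flipped independently with probability $\epsilon\le1/2$. The score is $\min\{\|y-\hat f(x)\|_1,\lfloor K/2\rfloor\}$, where $\hat f(x)\in\{0,1\}^K$ is arbitrary.*

Neither score uses $\epsilon$. The caps alter the prediction set only when the calibrated threshold reaches them, in which case all labels are returned.

### 2.4 Disclaimer: What Cannot Be Improved

One might hope that a benign noise law, such as the Gaussian, obeys more than (3). It does not.

**Theorem 3.** *Fix any independent additive noise with a continuous symmetric distribution, and take $s(x,y)=|y|$. Let $m^*$ be the distribution function of a law on $[0,1]$ such that $\int_0^tm^*\le t^2/2$ for all $t\in[0,1]$, with equality at $t=1$. Then there are laws $P_n$ for $Y$ such that the miscoverage curve, with $n$ calibration points and a test point drawn i.i.d. from $P_n$, converges to $m^*$ at each of its continuity points.*

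The equality at $t=1$ is no restriction for worst-case questions. Any curve satisfying the inequalities lies below one with equality, obtained by raising it to 1 on a final interval. Thus (3) determines the worst case at all levels simultaneously, and that worst case is the same for every continuous symmetric noise.

Next we compare Recipe 1 with every other way of choosing a threshold. A *calibration rule* is a sequence of possibly randomized maps from $n$ noisy scores to a threshold $\hat q_n$. Call it *robust* if
$$
\limsup_{n\to\infty}\mathbb P\big(s(X_{\rm test},Y_{\rm test})>\hat q_n\big)\le\alpha
$$
for every score, every i.i.d. clean distribution and every pairwise dispersive noise. If the noisy scores have distribution function $F$, the rule's *effective level* is $1-F(\hat q_n)$.

**Theorem 4.** *Fix a robust rule and any continuous $F$. Let $V^*$ be a subsequential limit in distribution of the effective level. Then:*

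1. *$\mathbb EV^*\le\alpha$.*
2. *If $V^*$ is constant, then $V^*\le\alpha/2$.*
3. *If $\mathbb EV^*=\alpha$, then $V^*$ dominates ${\rm Unif}[0,2\alpha]$ in convex order.*

A deterministic level must therefore be halved, whatever the noisy scores look like. Among rules that give up no level, the default recipe is the least random. It also minimizes the mean population threshold $\mathbb EF^{-1}(1-V^*)$ among them whenever $F^{-1}$ is convex.

For standard normal noisy residuals and $\alpha=0.1$, the population half-width is $1.645$ for the standard method and $1.960$ at the halved level. For Recipe 1 it is $1.755$ on average.

Finally, the noise model in the first part of Theorem 2 is exactly the right one.

**Proposition 2.** *Let $x,y\in\mathbb R$ and $s(x,y)=|y-x|$, and suppose $g$ does not depend on $x$. Recipe 1 with $b=2\alpha$ has clean coverage at least $1-\alpha$ for all $n$ and all i.i.d. data if and only if the law of $g(y,U)-y$ is symmetric and does not depend on $y$.*

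## 3 Risk Control Under Label Noise

### 3.1 Problem Setup

Consider a loss of the form
$$
L(w,\lambda)=\pi\{\theta:s_\theta(w)>\lambda\}, \tag{5}
$$
where $\pi$ is a probability distribution over a family of scores $s_\theta$. Conformal risk control (Angelopoulos et al., 2024), applied to noisy labels at level $a$, selects
$$
\hat\lambda_a=\inf\Big\{\lambda:\ 1+\sum_{i=1}^nL\big((X_i,\tilde Y_i),\lambda\big)\le a(n+1)\Big\},\qquad\inf\emptyset=\infty .
$$

### 3.2 Theoretical Analysis

**Proposition 3.** *Suppose (1) holds when the index $\theta$ is regarded as part of the feature vector. With $V$ as in Recipe 1,*
$$
\mathbb E\,L\big((X_{\rm test},Y_{\rm test}),\hat\lambda_V\big)\le\alpha/\gamma .
$$

Theorem 2 gives $\gamma=1$ in two useful cases.

- **Image miscoverage.** Here $\theta$ is a uniform pixel and $s_\theta$ is its CQR score. The additive pixel noises must be independent of the data and share a symmetric law, but may have any spatial dependence.
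- **Monotone losses.** In the scalar setting of Theorem 2, let $L=\ell(s(w)-\lambda)$, where $\ell$ is left-continuous and increases from 0 to 1. Take $s_\theta=s-\theta$ and $\pi\{\theta<t\}=\ell(t)$. No convexity or smoothness of $\ell$ is needed.

### 3.3 Online Learning Under Label Noise

Exchangeability can be replaced by calibration of forecasts of the noisy scores. Suppose scores lie in a finite set $\mathcal G\subset[0,1]$. This can be arranged by a non-decreasing transformation, which preserves (1).

At time $t$, a forecaster chooses $P_t$ from a finite family of laws on $\mathcal G$, and the environment chooses a clean point $W_t$ arbitrarily given the past. A fresh seed produces $\tilde s_t$, and we draw a fresh $V_t\sim{\rm Unif}[0,2\alpha]$. Writing $\bar P(q)=P([q,1])$, we use the threshold
$$
q_t=\max\{q\in\mathcal G:\bar P_t(q)>V_t\}.
$$
Its mean over $V_t$ is $c(P_t)$, where $c(P)=\int_0^1\min\{1,\bar P(q)/(2\alpha)\}\,dq$. Define the observable calibration error
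$$
E_T=\frac1T\sum_P\max_q\Big|\sum_{t\le T:\,P_t=P}\big(\mathbf 1\{\tilde s_t\ge q\}-\bar P(q)\big)\Big| .
$$

**Proposition 4.** *Suppose the noise is $\gamma$-pairwise dispersive, and let $\hat P_T$ be the empirical law of $\tilde s_1,\dots,\tilde s_T$. Almost surely,*
$$
\frac1T\sum_{t\le T}\mathbf 1\{s(W_t)>q_t\}\le\frac\alpha\gamma+\frac{E_T}{2\alpha}+o(1),
\qquad
\frac1T\sum_{t\le T}q_t\le c(\hat P_T)+\frac{E_T}{2\alpha}+o(1).
$$

For every $\varepsilon>0$ there is a randomized forecaster with $\limsup E_T\le\varepsilon$ almost surely, against any environment that does not see its current draw (Foster and Vohra, 1998; Mannor and Stoltz, 2010). Clean coverage is therefore attainable on adversarial streams to any desired accuracy. The average threshold is essentially no larger than the one Recipe 1 would use in hindsight.

## 4 Cross-Validation Under Label Noise

### 4.1 Problem Setup

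Let the data be i.i.d., and let $\tilde Y=Y+Z$ with $Z$ symmetric and independent of $(X,Y)$. Split the $n$ noisy points into $J$ folds of size $r$. Let $\hat f_{(i)}$ be fitted without the fold containing $i$, by any algorithm that treats its training points symmetrically, and put $R_i=|\tilde Y_i-\hat f_{(i)}(X_i)|$.

The cross-conformal set (Vovk, 2015) is
$$
\big\{y:\ 1+\#\{i:R_i\ge|y-\hat f_{(i)}(x)|\}>\alpha(n+1)\big\}.
$$
It is contained in the CV+ interval of Barber et al. (2021). That interval runs from the $\lfloor\alpha(n+1)\rfloor$-th smallest value of $\hat f_{(i)}(x)-R_i$ to the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $\hat f_{(i)}(x)+R_i$. For $r=1$ it is the jackknife+.

Without noise, the argument of Barber et al. bounds the miscoverage of both leave-one-out methods by $2\alpha$. In this section the level is not randomized.

### 4.2 Theoretical Analysis

Cross-validation and label noise can each double the error rate. Whether the two factors compound depends on the fold size.

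**Theorem 5.**

1. *Cross-conformal prediction and CV+ miss the clean label with probability at most $2\alpha+(1-2\alpha)/(r+1)$.*
2. *The jackknife+ misses the clean label with probability at most $4\alpha$.*

*Conversely, fix $\varepsilon>0$ and any symmetric noise with $\mathbb P(Z=0)=0$. For all large $n$:*

3. *There are a data distribution and an algorithm for which the jackknife+ has clean miscoverage at least $4\alpha/(1+8\alpha)-\varepsilon$.*
4. *There are a data distribution and an algorithm for which leave-one-out cross-conformal prediction has clean miscoverage at least $1/2-\varepsilon$.*

With large folds, the noise costs nothing beyond the usual factor of two. For the jackknife+, letting $\alpha\to0$ shows that the constant 4 is optimal. Leave-one-out cross-conformal prediction has no error bound that vanishes with $\alpha$, however small the noise. The algorithms in parts 3 and 4 are deliberately unstable.

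**Table 1.** Clean error under independent symmetric noise, for arbitrary data and models.

| Method | Upper bound | Worst case is at least |
|---|---|---|
| Split conformal, fixed level | $2\alpha$ (previously known) | $2\alpha$ |
| Split conformal, Recipe 1 | $\alpha$ | $\alpha$ |
| Risk control, random level | $\alpha$ | $\alpha$ |
| Cross-conformal and CV+, fold size $r$ | $2\alpha+\frac{1-2\alpha}{r+1}$ | not determined here |
| Jackknife+ | $4\alpha$ | $4\alpha/(1+8\alpha)$ |
| Leave-one-out cross-conformal | $1/2+\alpha$ | $1/2$ |

## 5 Discussion

### 5.1 Related Work

Einbinder et al. (2024) posed the problem and gave the first sufficient conditions. Their regression result allows the noise to depend freely on $X$ but restricts the data and the model. Ours restricts that dependence and allows any data and model.

The factor-two bound for noise-free targets appears in Medarametla and Candès (2021) and Guille-Escuret and Ndiaye (2024). The latter introduce the absence of this loss as a further assumption. The bounds of Barber et al. (2023) lose a total variation distance, which can be near one. Alaa et al. (2023) compare observable and oracle scores in several stochastic orders, whereas our comparison is between ranks.

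Other methods adjust the calibration using a known or estimated noise model. These include Sesia et al. (2023) and Penso et al. (2025) for classification, and Cohen et al. (2025) for regression. Zheng et al. (2026) obtain finite-sample coverage of latent variables from a specified forward model, using e-values, mixtures of levels and a random threshold. Such methods can shrink the prediction sets. Ours cannot, because it must remain valid when there is no noise.

Several of our tools are borrowed. The tournament inequality is due to Landau (1953) and was extended to random tournaments by Moon (1963). Barber et al. (2021) brought it into conformal inference. The variational step in Theorem 3 parallels the realization of mean score sequences by paired-comparison models (Joe, 1988; Aldous and Kolesnik, 2022).

The threshold ${\rm Unif}[0,2\alpha]$, and its minimal variance among thresholds for p\*-values, are due to Wang (2024), building on Meng (1994). Random thresholds have been used for noiseless cross-validation (Gasparin and Ramdas, 2025; arXiv:2612.13491). Part 1 of Theorem 5 follows the averaging idea of Vovk and Wang (2020). Its counterexamples adapt the sign products of Barber et al. (2021) and the modular sums of Bian and Barber (2023).

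### 5.2 Future Research Direction

For intervals, symmetry of the noise is enough. It remains to find a comparably weak condition for non-convex prediction sets and for general confusion matrices. It would also be useful to have an efficient online algorithm with the guarantee of Proposition 4, since fully calibrated forecasting is slow. Finally, the exact worst case of the jackknife+ at a fixed $\alpha$ is open.

## Appendix A. Mathematical Proofs

### A.1 General Analysis

**Proof of Theorem 1.** Define $h(k)=\phi\big(\frac{k+1}{n+1}\big)$ for $0\le k\le n$, and $h(k)=0$ for $k>n$. This sequence is nonnegative, non-increasing and convex. Give the test point a noisy label as well, and let
$$
N_i=\#\{j\le n+1,\ j\ne i:\ \tilde s_j\ge s(W_i)\}.
$$
By exchangeability, $\mathbb E\phi(\hat p)=\frac1{n+1}\sum_i\mathbb Eh(N_i)$. We bound this sum conditionally on the clean points $w_1,\dots,w_{n+1}$.

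*Recoupling.* Put $q_{ij}=\mathbb P(\tilde s(w_j)\ge s(w_i))$. Then $N_i$ is a sum of independent Bernoulli$(q_{ij})$ variables. Only the marginal law of each $N_i$ matters, so we are free to change their joint law.

Independently for each unordered pair, draw $A_{ij}=1-A_{ji}\in\{0,1\}$ with
$$
\mathbb P(A_{ij}=1)=\frac{q_{ij}}{q_{ij}+q_{ji}}.
$$
This is a random tournament, with scores $D_i=\sum_{j\ne i}A_{ij}$. Let $\xi_{ij}$ be further independent Bernoulli$(\gamma)$ variables.

For fixed $i$, the products $A_{ij}\xi_{ij}$ are independent, and (1) gives $\mathbb P(A_{ij}\xi_{ij}=1)\le q_{ij}$. Their sum is therefore stochastically smaller than $N_i$. Hence
$$
\mathbb Eh(N_i)\le\mathbb E\psi(D_i),\qquad\psi(d):=\mathbb Eh\big({\rm Bin}(d,\gamma)\big).
$$
The sequence $\psi$ is convex, because its second difference is $\gamma^2\,\mathbb E(\Delta^2h)({\rm Bin}(d,\gamma))\ge0$.

*Counting.* Any $k$ players play $\binom k2$ games among themselves. So the $k$ smallest $D_i$ sum to at least $0+1+\dots+(k-1)$, with equality for $k=n+1$. That is, $(D_i)$ is majorized by $(0,1,\dots,n)$. By Karamata's inequality,
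$$
\sum_i\psi(D_i)\le\sum_{d=0}^n\psi(d)\le\sum_{k\ge0}h(k)\sum_{d\ge0}\mathbb P\big({\rm Bin}(d,\gamma)=k\big)=\frac1\gamma\sum_{k=0}^nh(k).
$$
The last step holds because a walk with Bernoulli$(\gamma)$ steps spends expected time $1/\gamma$ at each level. This proves (2).

For (3), take $\phi(p)=(t-p)_+$. Then $\mathbb E\phi(\hat p)=\int_0^tm$, and the right Riemann sum of $\phi$ is at most $t^2/2$. ∎

We also use the population form of the inequality.

**Lemma A.1.** *Let $W,W'$ be independent with a common law on a set where (1) holds, and put $p(w)=\mathbb P(\tilde s(W')\ge s(w))$. Then $\mathbb E(t-p(W))_+\le t^2/(2\gamma)$ for all $t\ge0$.*

**Proof.** Let $B=\{w:p(w)<t\}$ have probability $\beta$. Integrating (1) over $B\times B$ gives $\mathbb E[p(W)\mathbf 1_B(W)]\ge\gamma\beta^2/2$. Therefore $\mathbb E(t-p(W))_+\le t\beta-\gamma\beta^2/2\le t^2/(2\gamma)$. ∎

**Proof of Corollary 1.** For every number $p$,
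$$
\mathbb P(V\ge p)\le\frac{2\alpha}{b^2}(b-p)_+ . \tag{6}
$$
Together with (3) at $t=b$, this gives $\mathbb P(\hat p\le V)\le\alpha/\gamma$.

For the conditional statement, put $\varepsilon=\sqrt{\log(1/\delta)/(2n)}$. By the one-sided Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$ the empirical survival function of the noisy scores is nowhere more than $\varepsilon$ below the true one. On that event $\hat p(w)\ge p(w)-\varepsilon$ for all $w$. By (6) and Lemma A.1, the conditional miscoverage is at most $\frac{2\alpha}{b^2}\cdot\frac{(b+\varepsilon)^2}{2\gamma}$. ∎

### A.2 Regression

**Proof of Theorem 2.** Convexity gives $\tilde s(w)\ge s(w)+\zeta_w$. With $\Delta=s(w')-s(w)$, the left side of (1) is at least
$$
\mathbb P(\zeta_w\ge\Delta)+\mathbb P(\zeta_{w'}\ge-\Delta)\ \ge\ 1-\mathbb P(\zeta_w\le\Delta)+\mathbb P(-\zeta_{w'}\le\Delta)\ \ge\ 1-\kappa .
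$$
For the score (4) we can choose $v(w)\in\{\pm1\}$. Every $\zeta_w$ then has the symmetric law of $Z$, so $\kappa=0$. ∎

In the four further settings of Section 2.3.2, choose $v(w)$ to be $\pm1/\sigma(x)$, a unit vector, a sign vector and a signed coordinate vector, respectively. In each case the law of $\zeta_w$ is symmetric and does not depend on $w$.

### A.3 Classification

**Proof of Proposition 1.** For the random flip, fewer than $K/2$ labels have $\hat\pi_y(x)>2/K$. A uniform label therefore has the largest possible score with probability at least $1/2$. Hence
$$
\mathbb P(\tilde s(w)\ge s(w'))\ge(1-\epsilon)\mathbf 1\{s(w)\ge s(w')\}+\epsilon/2 .
$$
Adding the same bound with $w$ and $w'$ exchanged gives (1).

For the vector flip, a clean Hamming distance $d$ becomes $H_d={\rm Bin}(d,1-\epsilon)+{\rm Bin}(K-d,\epsilon)$, with independent summands. Changing one Bernoulli term at a time shows that $H_d$ is stochastically increasing in $d$ and that $H_d-d$ is stochastically decreasing. Also, $H_{K-d}$ has the law of $K-H_d$.

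Let $u=s(w)$ and $u'=s(w')$. Both are at most $\lfloor K/2\rfloor$, so $u\le K-u'$. Therefore
$$
\mathbb P(\tilde s(w)\ge u')\ge\mathbb P(H_u-u\ge u'-u)\ge\mathbb P\big(H_{K-u'}-(K-u')\ge u'-u\big)=\mathbb P(H_{u'}\le u).
$$
Since $\mathbb P(\tilde s(w')\ge u)\ge\mathbb P(H_{u'}\ge u)$, the two probabilities sum to at least one. ∎

### A.4 Converse Results

**Proof of Theorem 3.** Let $P^*$ have distribution function $m^*$ and quantile function $Q$. The equality at $t=1$ gives $\mathbb EP^*=1/2$. For any event $B$ of probability $\beta$,
$$
\mathbb E[(\beta-P^*)\mathbf 1_B]\le\int_0^\beta m^*\le\beta^2/2,
$$
so $\mathbb E[P^*\mathbf 1_B]\ge\beta^2/2$.

Put $p_i=n\int_{(i-1)/n}^{i/n}Q$ and $c_i=\frac12-p_i$. The preceding facts give $\sum_ic_i=0$ and
$$
\sum_{i\in I}c_i\le\frac{|I|(n-|I|)}{2n}\qquad\text{for all }I\subseteq\{1,\dots,n\}.
$$
For $y\in\mathbb R^n$, apply this to $I=\{i:y_i>u\}$ and integrate over $u$. We obtain
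$$
\sum_ic_iy_i\le\frac1{2n}\sum_{i<j}|y_i-y_j|. \tag{7}
$$

Let $G$ be the distribution function of the noise $Z$, and set $H(t)=\int_0^t(G(u)-\frac12)\,du$. Then $H$ is even and continuously differentiable, and $H(t)/|t|\to1/2$ as $|t|\to\infty$. Define
$$
\Phi(y)=\frac1n\sum_{i<j}H(y_i-y_j)-\Big(1-\frac1n\Big)\sum_ic_iy_i .
$$
By (7),
$$
\Phi(y)\ge\frac1n\sum_{i<j}\Big[H(y_i-y_j)-\frac{1-1/n}2\,|y_i-y_j|\Big].
$$
Each bracket is bounded below and tends to infinity with $|y_i-y_j|$. Since $\Phi$ is invariant under a common shift of the $y_i$, it attains its minimum.

At a minimizer, $\frac1n\sum_j\big(G(y_i-y_j)-\frac12\big)=(1-\frac1n)c_i$ for each $i$. Equivalently,
$$
\frac1n\sum_j\mathbb P(y_j+Z\ge y_i)=p_i+\frac{c_i}n .
$$

Let $P_n$ be uniform on the points $\tau+y_i$, counted with multiplicity. As $\tau\to\infty$, we have $\mathbb P(|\tau+y_j+Z|\ge|\tau+y_i|)\to\mathbb P(y_j+Z\ge y_i)$. Since $|c_i|\le1/2$, we can choose $\tau$ so that the population p-value of the $i$-th point is within $1/n$ of $p_i$.

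By Chebyshev's inequality, the difference between $\hat p$ and the population p-value tends to zero in probability. The block averages $p_i$ converge to $Q$ in $L^1$. Hence $\hat p$ converges in distribution to $P^*$. ∎

**Proof of Theorem 4.** Take labels in $(0,1)$ and the score $s(y)=F^{-1}(1-y)$. Fix an interval $I=(u-h,u+h)\subseteq(0,1)$. To generate a clean label, draw a uniform variable and replace it by $u$ if it falls in $I$. The noise fixes labels outside $I$ and sends $u$ to a uniform point of $I$.

The noisy label is uniform, so the noisy score has law $F$. In particular, the law of $\hat q_n$ does not depend on $I$. The noise is pairwise dispersive: when both labels equal $u$, each term of (1) is $1/2$, and for every other pair one term is 1.

A clean label $y$ is missed exactly when $1-F(\hat q_n)>y$. Let $\ell(y)=\mathbb P(V^*>y)$. Robustness, the portmanteau theorem and Fatou's lemma give
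$$
\int_{(0,1)\setminus I}\ell+2h\,\ell(u)\le\alpha . \tag{8}
$$
Letting $h\to0$ proves part 1. Taking $h=u\le1/2$ gives $2u\,\mathbb P(V^*>u)\le\alpha$, which proves part 2.

If $\int_0^1\ell=\alpha$, then (8) says that $\ell(u)\le\frac1{2h}\int_I\ell$ for every such $I$. Mollifications of $\ell$ inherit this inequality, which forces their second derivatives to be nonnegative. As $\ell$ is monotone and right-continuous, it is convex on $(0,1)$.

Let $\ell_0(u)=(1-u/(2\alpha))_+$, the survival function of ${\rm Unif}[0,2\alpha]$. The difference $\ell-\ell_0$ is convex on $(0,2\alpha)$, has a nonpositive limit at 0, and is nonnegative on $[2\alpha,1)$. It is therefore nonpositive up to some point and nonnegative after it. Its integral is zero, so $\int_t^1\ell\ge\int_t^1\ell_0$ for all $t$. Together with equality of the means, this is convex-order dominance. ∎

**Proof of Proposition 2.** Sufficiency is Theorem 2. For necessity, write $Z_y=g(y,U)-y$. Consider laws $\rho$ of pairs $(Y,R)$ in which $R$ is bounded and has a density. For independent draws from $\rho_1$ and $\rho_2$, define
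$$
\Lambda(\rho_1,\rho_2)=\mathbb P(R_1+Z_{Y_1}>R_2).
$$
Ties in this comparison have probability zero.

Suppose $\Lambda(\rho,\rho)\ne1/2$. Then for some sign $\sigma$ and some $\delta>0$,
$$
\mathbb P\big(\sigma(R_1+Z_{Y_1})\ge\sigma R_2\big)=\tfrac12-\delta .
$$
With probability $2\alpha$, draw $(Y,R)\sim\rho$ and set $X=Y-\sigma\tau-R$. Otherwise set $X=Y=0$. For large $\tau$, a point of the first type has clean score $\tau+\sigma R$ and noisy score $|\tau+\sigma(R+Z_Y)|$.

As $n\to\infty$ and then $\tau\to\infty$, the mean of $\hat p$ given a test point of the first type tends to $2\alpha(\frac12-\delta)$. Since $\mathbb P(V\ge p)\ge1-p/(2\alpha)$, the limiting miscoverage is at least $2\alpha(\frac12+\delta)>\alpha$. This contradicts validity.

So $\Lambda(\rho,\rho)=1/2$ for every $\rho$. Applying this to $(\rho_1+\rho_2)/2$ gives $\Lambda(\rho_1,\rho_2)+\Lambda(\rho_2,\rho_1)=1$. Now fix $Y_1=y$ and $Y_2=y'$, and let $R_1$ and $R_2$ concentrate at $0$ and $t$. For all but countably many $t$,
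$$
\mathbb P(Z_y>t)+\mathbb P(Z_{y'}>-t)=1 .
$$
Thus $Z_y$ has the law of $-Z_{y'}$ for all $y,y'$, including $y=y'$. ∎

### A.5 Risk Control

**Proof of Proposition 3.** Attach independent indices $\theta_i\sim\pi$ to all $n+1$ points. Let $\hat p$ be the conformal p-value for these augmented data, and put $S=s_{\theta_{n+1}}(W_{n+1})$. By (5), the clean risk equals $\mathbb P(S>\hat\lambda_V)$.

If $S>\hat\lambda_V$, some $\lambda<S$ satisfies the inequality defining $\hat\lambda_V$. It follows that
$$
\bar p:=\frac{1+\sum_{i\le n}\pi\{\theta:s_\theta(X_i,\tilde Y_i)\ge S\}}{n+1}\le V .
$$
The variable $\bar p$ is the average of $\hat p$ over $\theta_1,\dots,\theta_n$, and it is independent of $V$. By (6), Jensen's inequality and Theorem 1, the risk is at most
$$
\frac{2\alpha}{b^2}\mathbb E(b-\bar p)_+\le\frac{2\alpha}{b^2}\mathbb E(b-\hat p)_+\le\frac\alpha\gamma .\qquad∎
$$

### A.6 Online Learning

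**Proof of Proposition 4.** Given the past, $P_t$ and $W_t$, an error occurs with probability $\big(1-\bar P_t(s(W_t))/(2\alpha)\big)_+$. Let $G_t(q)$ be the conditional probability that $\tilde s_t\ge q$, and let $I_P=\{t\le T:P_t=P\}$.

Apply Lemma A.1, at $2\alpha$, to the empirical law of $(W_t)_{t\in I_P}$. For this law, $p(w)=|I_P|^{-1}\sum_{t\in I_P}G_t(s(w))$. We get
$$
\sum_{t\in I_P}\Big(1-\frac{\bar P(s(W_t))}{2\alpha}\Big)_+\le\frac\alpha\gamma|I_P|+\frac1{2\alpha}\max_q\Big|\sum_{t\in I_P}\big(G_t(q)-\bar P(q)\big)\Big| .
$$
Sum over $P$. Only finitely many pairs $(P,q)$ are involved. By the strong law for bounded martingale differences, replacing the conditional probabilities with the corresponding indicators costs $o(T)$ almost surely. This proves the first bound.

For the second, let $Q_P$ be the empirical law of the noisy scores in $I_P$. The functional $c$ is concave, and it is $1/(2\alpha)$-Lipschitz in the sup norm of the survival function. Hence
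$$
\frac1T\sum_{t\le T}c(P_t)\le\sum_P\frac{|I_P|}Tc(Q_P)+\frac{E_T}{2\alpha}\le c(\hat P_T)+\frac{E_T}{2\alpha}.
$$
The same strong law lets us replace $c(P_t)$ by $q_t$. ∎

### A.7 Cross-Validation

**Proof of Theorem 5.**

*Part 1.* Let $N_j$ count the indices $i$ in fold $j$ with $R_i\ge|Y_{\rm test}-\hat f_{(i)}(X_{\rm test})|$. Conditional on the other folds, Theorems 1 and 2 apply with $r$ calibration points and $\gamma=1$. When $\gamma=1$, adding a constant to $\phi$ preserves (2), so the normalization $\phi(1)=0$ is immaterial. For $t\ge0$,
$$
\mathbb E(t-N_j)_+\le\frac1{r+1}\sum_{k=0}^r(t-k)_+\le\frac1{r+1}\int_{-1/2}^\infty(t-u)_+\,du=\frac{(t+1/2)^2}{2(r+1)} .
$$
By convexity, the same bound holds for the average $\bar N$ of the $N_j$.

An error of the cross-conformal set implies $\bar N\le\alpha r$. Markov's inequality with $t=2\alpha r+1/2$ bounds its probability by $(2\alpha r+1)/(r+1)$, as claimed. The CV+ interval contains this set.

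*Part 2.* Theorem 1 of Barber et al. (2021) states that the jackknife+ misses an exchangeable test label with probability at most $2\alpha$, for any symmetric algorithm. This applies to $\tilde Y_{\rm test}$. If $Y_{\rm test}$ lies outside the interval, its independent symmetric noise leaves it outside with probability at least $1/2$. The clean miscoverage is therefore at most $4\alpha$.

*Part 3.* Put $k=\lfloor1/(4\alpha)\rfloor+2$, so that
$$
\frac1{4(k-1)}<\alpha,\qquad\frac1k\ge\frac{4\alpha}{1+8\alpha}.
$$
Let $Y=0$. Let $X=(A,B,T)$ have independent coordinates, uniform on $\{1,\dots,k-1\}$, $\{\pm1\}$ and $[0,1]$. For a training set $D$, define
$$
\xi(D)=\sum_{i\in D}A_i\mathbf 1\{\tilde Y_i>0\}\bmod k,\qquad\beta(D)=\prod_{i\in D}B_i,
$$
and fit
$$
\hat f_D(A,B,T)=\begin{cases}-\tau\,(2+\beta(D)T),&A+\xi(D)\equiv0\pmod k,\\-4\tau,&\text{otherwise.}\end{cases}
$$
This algorithm is symmetric. Let $\xi$ and $\beta$ denote the values on all $n$ points. The summands of $\xi$ are i.i.d. with full support modulo $k$, so $\mathbb P(\xi=0)\to1/k$.

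Suppose $\xi=0$ and $\tau>\max_i|Z_i|$. All predictions are at most $-\tau$, so the values that determine the upper endpoint are
$$
u_i=\hat f_{(i)}(X_{\rm test})+R_i=Z_i+\hat f_{(i)}(X_{\rm test})-\hat f_{(i)}(X_i).
$$
There are three cases.

- If $Z_i<0$, deleting $i$ leaves the sum at zero. Then $\hat f_{(i)}$ is constant and $u_i=Z_i<0$.
- If $Z_i>0$ and $A_i\ne A_{\rm test}$, deleting $i$ changes the sum to $-A_i$. Then $u_i\le Z_i-\tau<0$.
- If $Z_i>0$ and $A_i=A_{\rm test}$, then $u_i=Z_i+\tau\beta B_i(T_i-T_{\rm test})$.

For $\sigma\in\{\pm1\}$, define
$$
N_\sigma=\#\{i:Z_i>0,\ A_i=A_{\rm test},\ \sigma B_i(T_i-T_{\rm test})>0\}\sim{\rm Bin}\Big(n,\frac1{4(k-1)}\Big).
$$
As $\tau\to\infty$, almost surely on $\{\xi=0\}$ the number of nonnegative $u_i$ eventually equals $N_\beta$. With probability tending to one as $n\to\infty$, we have $N_\sigma+1\le\alpha(n+1)$ for both signs. The upper endpoint is then negative, and the clean label is missed. Choosing $n$ and then $\tau$ large gives miscoverage at least $1/k-\varepsilon$.

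*Part 4.* Let $Y=0$ and $\alpha(n+1)\ge1$. Fit the constant function $\hat f_D=\tau\prod_{i\in D}{\rm sign}(\tilde Y_i)$.

With probability $1/2$ the product of all $n$ signs is $+1$, and then $\hat f_{(i)}=\tau\,{\rm sign}(Z_i)$ for every $i$. If also $\max_i|Z_i|<\tau$, then
$$
R_i=\tau-|Z_i|<\tau=|Y_{\rm test}-\hat f_{(i)}(X_{\rm test})|\qquad\text{for every }i,
$$
so the clean label is excluded. The probability of this event tends to $1/2$ as $\tau\to\infty$. ∎

## References

A. Alaa, Z. Ahmad, and M. van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. *NeurIPS*, 2023.

D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications*, 150, 2022.

A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. *ICLR*, 2024.

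R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 49, 2021.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 51, 2023.

M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17, 2023.

Y. Cohen, J. Goldberger, and T. Tirer. Efficient conformal prediction for regression models under label noise. arXiv:2509.15120, 2025.

B.-S. Einbinder, S. Feldman, S. Bates, A. N. Angelopoulos, A. Gendler, and Y. Romano. Label noise robustness of conformal prediction. *Journal of Machine Learning Research*, 25, 2024.

D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

M. Gasparin and A. Ramdas. Improving the statistical efficiency of cross-conformal prediction. *ICML*, 2025.

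C. Guille-Escuret and E. Ndiaye. From conformal predictions to confidence regions. arXiv:2405.18601, 2024.

Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

H. Joe. Majorization, entropy and paired comparisons. *Annals of Statistics*, 16, 1988.

H. G. Landau. On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15, 1953.

S. Mannor and G. Stoltz. A geometric proof of calibration. *Mathematics of Operations Research*, 35, 2010.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

D. Medarametla and E. J. Candès. Distribution-free conditional median inference. *Electronic Journal of Statistics*, 15, 2021.

X.-L. Meng. Posterior predictive p-values. *Annals of Statistics*, 22, 1994.

J. W. Moon. An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*, 13, 1963.

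C. Penso, J. Goldberger, and E. Fetaya. Conformal prediction of classifiers with many classes based on noisy labels. arXiv:2501.12749, 2025.

Y. Romano, E. Patterson, and E. J. Candès. Conformalized quantile regression. *NeurIPS*, 2019.

M. Sesia, Y. X. R. Wang, and X. Tong. Adaptive conformal classification with noisy labels. arXiv:2309.05092, 2023.

V. Vovk. Cross-conformal predictors. *Annals of Mathematics and Artificial Intelligence*, 74, 2015.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107, 2020.

R. Wang. Testing with p\*-values: Between p-values, mid p-values, and e-values. *Bernoulli*, 30, 2024.

M. Zheng, W. Zhou, and S. Zhu. Conformal inference for latent variables. arXiv:2608.03607, 2026.
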